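# A Square-Root Barrier for Greedy Seeding Against a Rival in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the OEBI problem of Guo, Zhang and Wu, a promoter selects $k$ seeds to maximize $f=w-z$, where $w$ is the benefit of its cascade and $z$ is the loss on users also reached by a rival. Their modular-modular procedure has only a data-dependent guarantee. We study how far this can be improved to a bound $f(X)\ge\alpha w(O)-\beta z(O)$, valid for every feasible set $O$. On independent cascade networks with symmetric probabilities, their procedure and every greedy rule that respects marginal benefit and marginal loss need $\beta/\alpha\ge k/(2\sqrt k+1)$. This order is tight: distorted greedy achieves $\alpha=1-1/e$ and $\beta=3+\sqrt{3k}/2$ on every such network, against any rival, up to an additive sampling error. An undirected graph alone is not enough, since under weighted cascade probabilities the same methods need $\beta/\alpha\ge k$. These results are unconditional. Under the Hypergraph Dense versus Random conjecture for randomized algorithms, no polynomial-time algorithm achieves constant $\alpha>0$ and $\beta=O(k^{1/4-\varepsilon})$ on symmetric networks.

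## I. Introduction

Viral marketing starts a cascade from a few users and collects a benefit from everyone it reaches [2]. Guo, Zhang and Wu [1] added a rival whose cascade spreads independently over the same network. A user reached by both cascades is worth less and may have negative value. The resulting problem, overall evaluations on benefits of influence (OEBI), maximizes the difference $f=w-z$ of two monotone submodular functions. They apply the modular-modular procedure of [3] and bound the quality of its output after the run.

It is natural to ask what can be promised before the run. Suppose that some set of $k$ seeds loses only a small fraction of its benefit to the rival. How small must this fraction be for an algorithm to find a comparable set? The difficulty is that many seeds can share one loss.

**Example 1.** A critic loyal to the rival has 10,000 friends, and influence crosses each friendship with probability 0.01 in either direction. Each friend is worth 1 to us, and reaching the critic costs 201. Seeding one friend earns less than 2 and loses 2.01 in expectation. Seeding the critic is worse, so a greedy promoter never starts. Seeding all the friends earns 10,000 and loses at most 201.

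Here a loss fraction of about $2/\sqrt k$ hides all the profit. We prove that, up to a factor $\sqrt3+o(1)$, no network with symmetric probabilities can hide its profit from single seeds with a smaller loss fraction. Moreover, a greedy algorithm has ratio $1-1/e-o(1)$ on these networks whenever the optimum loses a fraction $o(1/\sqrt k)$. To our knowledge, earlier guarantees in terms of $k$ require $o(1/k)$.

We also give three further limits. Under the weighted cascade model used in the experiments of [1], a loss fraction close to $1/k$ already defeats these methods on undirected graphs. The default permutation of [1] has ratio $O(1/k)$ even without a rival. Finally, under the conjecture named in the abstract, every efficient algorithm with constant $\alpha$ needs $\beta$ polynomial in $k$ on symmetric networks.

**Organization:** Sec. II reviews earlier work, and Sec. III gives the definitions. Sec. IV proves the lower bounds. Sec. V gives the algorithm that matches the square-root bound, and Sec. VI concludes.

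## II. Related Works

**Influence Maximization:** Kempe *et al.* [2] proved the greedy ratio $1-1/e$, and Borgs *et al.* [4] introduced reverse influence sampling. Greedy on undirected networks was studied by Khanna and Lucier [5] and Schoenebeck *et al.* [6]. De Azevedo and Hennebelle [7] proved an $O(\sqrt k)$ adaptivity gap on such networks. These results concern a single non-negative objective. A rival can concentrate the loss on rarely reached users, so we need bounds that hold for each user separately.

**Non-submodular Maximization:** Differences of submodular functions are inapproximable in general [3], and differences of influence functions are hard to approximate within $n^{1-\varepsilon}$ [8]. For modular $z$, the distorted greedy algorithm of Harshaw *et al.* [9] achieves $(1-1/e)w(O)-z(O)$. Applied to the modular bound $\sum_{v\in O}z(\{v\})\le kz(O)$, it gives $\beta=k$ for OEBI. Perrault *et al.* [10] treat submodular $z$ with factors that depend on $n$ or on curvature. Our algorithm is that of [9], run with the true marginal losses. The new part is its analysis.

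**Percolation Inequalities:** Kozma and Nitzan [11] conjectured a gluing inequality for connection probabilities, which AI systems proved in 2026; see [12]–[15]. Lemmas 2 and 3 are a form of it in which clusters avoid a given set. Their cone and covariance arguments come from that line of work, and the alternating resampling goes back to [16]. We claim no novelty for these two lemmas and prove them because we need this exact form. Lemma 4 uses the idea of splitting a cluster into edge-disjoint parts, as in Hutchcroft [17], and is related to Gladkov's three-point inequality [18]. The weights in Theorem 5 are modeled on the equilibrium measure of classical potential theory.

## III. Problem Formulation

### A. Diffusion Model and Realization

Let $G=(V,E)$ be a directed graph with $n$ nodes. In a realization $g$ of the independent cascade model, each arc $(u,v)$ is live independently with probability $p_{uv}$. The set $I_g(S)$ consists of the nodes reachable from $S$ by live arcs. The rival has a fixed seed set $S_r$ and an independent realization $g'$, with its own probabilities.

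Each node has weights $p(u)\ge0$ and $q(u)\le p(u)$. Put $l(u)=p(u)-q(u)$ and $\ell(u)=l(u)\Pr[u\in I_{g'}(S_r)]$. The decomposition in [1] is $f=w-z$, where

$$w(S)=\sum_{u}p(u)\Pr[u\in I_g(S)],\qquad z(S)=\sum_u\ell(u)\Pr[u\in I_g(S)].\tag{1}$$

We write $w(v)=w(\{v\})$ and $w(v|X)=w(X\cup\{v\})-w(X)$, and likewise for $z$ and $f$.

A network is *symmetric* if $p_{uv}=p_{vu}$ for the promoter's cascade. The rival's probabilities are unrestricted. A diffusion tests each undirected edge at most once, so $I_g(S)$ then has the law of the union $C_S$ of the clusters of $S$ in bond percolation. We write $u\leftrightarrow S$ for $u\in C_S$.

An *undirected weighted cascade* network has both arcs of every edge, with $p_{uv}=1/\deg(v)$ for both cascades. It need not be symmetric.

### B. Problem Definition

An algorithm has an *$(\alpha,\beta)$-guarantee* if it returns $X$ with $|X|\le k$ and

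$$f(X)\ge\alpha\,w(O)-\beta\,z(O)\qquad\text{for all }|O|\le k.\tag{2}$$

Our unconditional lower bounds concern two kinds of algorithms, both given exact values of $w$ and $z$.

The *modular-modular procedure* starts from $X=\emptyset$. It orders $V$ with $X$ first and assigns each node its marginal benefit over its predecessors. It subtracts one of two modular upper bounds on $z$ and moves to a best set of at most $k$ nodes. It stops when $X$ does not change. At $X=\emptyset$, both upper bounds charge $z(v)$ for node $v$.

A *marginal rule* starts from $\emptyset$, adds at most $k$ nodes one at a time, and returns one of the sets built. It never adds $v$ to $X$ if some $v'$ has $w(v'|X)>w(v|X)$ and $z(v'|X)<z(v|X)$. This class includes the greedy baseline of [1], ratio greedy [10] and distorted greedy.

An instance is a *trap* if $f(v)<0$ for every node $v$. Its *gap* is the maximum of $w(O)/z(O)$ over $1\le|O|\le k$. Every trap has gap below $k$, because $w(O)\le\sum_{v\in O}w(v)<\sum_{v\in O}z(v)\le kz(O)$.

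## IV. Further Discussions about OEBI

### A. Limits of Marginal Methods

**Lemma 1.** *Suppose that the symmetric networks, or the undirected weighted cascade networks, contain a trap of gap $\kappa$. On that class, an $(\alpha,\beta)$-guarantee requires $\beta\ge\alpha\kappa$ for every marginal rule, and for the modular-modular procedure with any permutations and either upper bound.*

*Proof.* In the first modular-modular iteration, submodularity bounds the coefficient of $v$ by $w(v)-z(v)<0$. The procedure returns $\emptyset$.

For a marginal rule, add $k$ isolated decoys for each original node $v$. Each decoy is a rival seed with $p=(w(v)+z(v))/2$ and $q=0$. Its benefit equals its loss and lies strictly between $w(v)$ and $z(v)$. While $X$ consists of fewer than $k$ decoys, an unused decoy forbids each original node. Hence the rule selects only decoys.

In both cases $f(X)=0$, and (2) gives the claim. ∎

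**Theorem 1.** *For integers $1\le t\le k$, there is a symmetric star with one rival seed in which every nonempty set of at most $t$ nodes has $f<0$, and the gap is at least $k/(2\sqrt k+t)$. Consequently, the methods in Lemma 1 need $\beta\ge\alpha k/(2\sqrt k+1)$ on symmetric networks.*

*Proof.* Take $k$ leaves with $p=q=1$ and edge probability $\epsilon=k^{-1/2}$. The center is the rival seed, with $p=0$ and $q=-L$, where $L=2\sqrt k+t$. The set $O$ of leaves has $w(O)=k$ and $z(O)\le L$.

Let $1\le|S|\le t$. If $S$ contains the center, then $w(S)\le t+\sqrt k<L=z(S)$. Otherwise $S$ consists of $j$ leaves and reaches the center with probability $\pi=1-(1-\epsilon)^j\ge j\epsilon/(1+j\epsilon)$. Therefore

$$w(S)=j+\pi(k-j)\epsilon<\pi\,(j+1/\epsilon+k\epsilon)\le\pi L=z(S).$$

For the last claim, take $t=1$ in Lemma 1. ∎

Taking $t=\lfloor\sqrt k\rfloor$ shows that an ascent from $\emptyset$ faces a gap of $\sqrt k/3$ even if each move may add $\sqrt k$ nodes.

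**Theorem 2.** *For every $k$ and $\varepsilon\in(0,1)$, some undirected weighted cascade network with one rival seed is a trap of gap at least $(1-\varepsilon)k$. Consequently, the methods in Lemma 1 need $\beta\ge\alpha k$ on these networks.*

*Proof.* Take a complete $d$-ary tree of height $t$ with root $o$. Join every leaf to every node of $O=\{v_1,\dots,v_k\}$, and give each $v_i$ another $M$ pendant neighbors. The nodes of $O$ have $p=q=1$. The root is the rival seed, with $p=0$ and $q=-L$. All other weights are zero.

Let $Z$ count the leaves whose tree path to $o$ is live, and put

$$s=\Pr[Z>0],\qquad a=\mathbb E\big[1-(k/(k+1))^Z\big].$$

After its last visit to $O$, a simple path to $o$ is the tree path from a leaf. Thus $z(O)\le Ls$. Each arc from $v_i$ to a leaf is live independently with probability $1/(k+1)$, so $z(v_i)\ge La$.

For fixed $t$ and $d\to\infty$, the law of $Z$ tends to that of generation $t$ of a Galton–Watson process with Poisson(1) offspring. By Yaglom's theorem [19], this generation size, divided by $t$ and conditioned to be positive, converges to an exponential law. In particular, the conditioned size tends to infinity in probability. We can therefore choose $t$, and then $d$, so that $a>(1-\varepsilon)s$.

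Set $L=1/((1-\varepsilon)s)$. Then $La>1$ and $w(O)/z(O)\ge(1-\varepsilon)k$. None of $s,a,L$ depends on $M$.

The expected number of live arcs from leaves into $O$ is at most $\eta=kd^t/M$. Hence $w(v_i)\le1+\eta$. A tree node $y$ has $w(y)\le\eta$ and $z(y)\ge L(d+1)^{-t}$. A pendant neighbor $y$ of $v_i$ has $f(y)=f(v_i)/\deg(v_i)$. For large $M$, every node has $f<0$. The last claim follows from Lemma 1 by letting $\varepsilon\to0$. ∎

The default permutation in [1], called Alpha-2, sorts $X$ and $V\setminus X$ by decreasing $f(v)$. It can fail for a separate reason.

**Theorem 3.** *For every $k\ge2$, there is a symmetric network without a rival on which the modular-modular procedure with Alpha-2 has ratio below $7/k$.*

*Proof.* Take a path of $k^2$ nodes with weight 1 and edge probability $\rho=1-1/k$. Add $k-1$ isolated nodes of weight 2. On the path, $w(v)=\sum_u\rho^{|u-v|}$ strictly decreases with the distance from the midpoint. Thus the path nodes in each prefix of the permutation form an interval.

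The first path node has coefficient between 1 and $2k$. Every later one has coefficient below $(1-\rho)\sum_{j\ge0}\rho^j=1$. The procedure selects the first path node and the isolated nodes. The same bounds hold in the next iteration, so it stops with value below $4k$. Seeding nodes $1,k+1,2k+1,\dots$ of the path gives at least $k\sum_{j<k}\rho^j\ge(1-1/e)k^2$. ∎

### B. Limits of Polynomial-Time Algorithms

We use the following case of the Hypergraph Dense versus Random conjecture [20, Conjecture 1.5], taken for randomized algorithms.

**Conjecture 1.** *Fix $r\ge3$ and a sufficiently small $\eta>0$. No randomized polynomial-time algorithm distinguishes, with high probability, the following $r$-uniform hypergraphs on $N$ vertices:*

- *Random: each hyperedge is present independently with probability $N^{2-r}$.*
- *Dense: an arbitrary hypergraph in which some set of at most $\sqrt N$ vertices contains at least $N^{1-\eta}$ hyperedges.*

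**Theorem 4.** *Assume Conjecture 1, and fix $\alpha,\varepsilon>0$. No randomized polynomial-time algorithm achieves an $(\alpha,O(k^{1/4-\varepsilon}))$-guarantee with probability at least $2/3$ on symmetric networks.*

*Proof.* Choose $r\ge3$ with $1/(r-1)\le\varepsilon$ and a small $\eta\le\varepsilon/2$. Put $\Gamma=\lceil N^{1/(r-1)}\rceil$. With high probability, the random hypergraph has two properties:

(i) Every degree is at most $N$.

(ii) Every set $B$ of at most $N/\Gamma$ vertices contains at most $\Gamma|B|$ hyperedges.

Property (i) follows from the Chernoff bound, since the mean degree is at most $N/2$. For (ii), a set of size $s\le N/\Gamma$ contains at most $s^rN^{2-r}\le s$ hyperedges in expectation. The failure probability is thus at most $\sum_{s\ge1}N^s(e/\Gamma)^{\Gamma s}=o(1)$.

If (i) fails, answer "dense". Otherwise set $M=2rN$, $L=3\Gamma M$ and $k=MN$. Each vertex becomes a *hub*, which is a rival seed with $p=0$ and $q=-L$. Each hyperedge gets $M$ *copies* with $p=q=1$. Each copy is joined to its $r$ hubs by edges of probability $1/M$.

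*Dense case.* Let $A$ be the dense vertex set, and let $O$ consist of all copies of $\lceil N^{1-\eta}\rceil$ hyperedges inside $A$. By (i), at most $rNM$ two-edge paths leave a hub, each open with probability $M^{-2}$. Counting self-avoiding paths, the cluster of a hub contains at most $\sum_{j\ge0}(rN/M)^j=2$ hubs in expectation. Every hub connected to $O$ is connected to $A$, so $z(O)\le2L\sqrt N$. Since $\beta=O(N^{1/2-2\varepsilon})$,

$$\alpha w(O)-\beta z(O)\ge M\big(\alpha N^{1-\eta}-O(N^{1-\varepsilon})\big)\ge1$$

for large $N$.

*Random case.* Assume (ii), and let $|S|\le k$. Write $H$ for the expected number of hubs in $C_S$, so that $z(S)=LH$. Let $t_e$ be the fraction of the copies of $e$ that lie in $S$, and put $\lambda_y=\sum_{e\ni y}t_e$. Hub $y$ is reached with probability at least $1-e^{-\lambda_y}\ge\frac12\min\{1,\lambda_y\}$.

Let $B=\{y:\lambda_y\ge1\}$. If $|B|>N/\Gamma$, then $\sum_et_e\le N\le\Gamma|B|$. Otherwise (ii) gives $\sum_et_e\le\Gamma|B|+\sum_{y\notin B}\lambda_y$. In both cases $\sum_et_e\le2\Gamma H$, so $S$ contains at most $2\Gamma MH$ copies.

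An unseeded copy is reached only through an open edge from a hub that is reached without that edge. Each hub has at most $NM$ edges, so unseeded copies contribute at most $NH$. Hence $w(S)\le(2\Gamma M+N)H\le z(S)$.

Thus the algorithm returns a set with $f\ge1$ in the dense case, while every feasible set has $f\le0$ in the random case. All weights are polynomially bounded. Repeating the algorithm and estimating $f$ within $1/3$ by simulation contradicts Conjecture 1. ∎

## V. Algorithm Design and Sampling

We now show that the order $\sqrt k$ in Theorem 1 is tight. The plan is to replace any set $O$ by a weighted combination of single seeds. This combination reaches each user at least as often as $O$ does, and at most $O(\sqrt k)$ times as often.

### A. Equilibrium Weights

In Lemmas 2–4, all edge probabilities lie in $(0,1)$. We write $\mathbb E[Y;\mathcal A]=\mathbb E[Y\mathbf 1_{\mathcal A}]$ and $T+d=T\cup\{d\}$. Let $C_T^W$ be the union of the clusters of $T$ after the nodes of $W$ are deleted. Given $C_T=K$, the edges with no endpoint in $K$ keep their original law.

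Let $\mathcal P_T$ be the set of functions

$$v\mapsto\mathbb E[\Psi(C_v);\,v\not\leftrightarrow T],$$

where $\Psi$ is non-negative and non-decreasing on the subsets of $V\setminus T$. It is a linear image of a polyhedral cone, and hence a closed convex cone.

**Lemma 2.** *Let $d\notin T$ and $H(v)=\Pr[v\leftrightarrow d\mid d\not\leftrightarrow T]$. If $\phi\in\mathcal P_T$, then $\phi-\phi(d)H\in\mathcal P_{T+d}$.*

*Proof.* Let $\mu$ be the law conditioned on $d\not\leftrightarrow T$, an event of probability $\pi>0$. Put $D=C_d$, $K=C_T$ and $c_F(v)=\mathrm{Cov}_\mu(F(D),\mathbf 1_{v\in D})$. If $\Psi$ defines $\phi$, splitting on whether $v\in D$ gives

$$\phi(v)-\phi(d)H(v)=\mathbb E[\Psi(C_v);\,v\not\leftrightarrow T+d]+\pi\,c_\Psi(v).$$

It suffices to prove $c_F\in\mathcal P_{T+d}$ for every non-decreasing $F$.

Define $\bar F(W)=\mathbb E F(C_d^W)$ for $T\subseteq W\not\ni d$, and $(\mathsf AF)(C)=\mathbb E\bar F(C_T^{C+d})$ for $C\subseteq V\setminus T$. Then $\bar F$ is non-increasing and $\mathsf AF$ is non-decreasing. Moreover,

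$$\mathbb E_\mu[F(D)\mid K]=\bar F(K),\qquad\mathbb E_\mu[\bar F(K)\mid D]=(\mathsf AF)(D).$$

The law of total covariance gives $c_F=b_F+c_{\mathsf AF}$, where

$$b_F(v)=\mathbb E_\mu\,\mathrm{Cov}_\mu(F(D),\mathbf 1_{v\in D}\mid K).$$

With positive probability all edges are closed, and then $C_T^{C+d}=T$ for every $C$. Hence $\mathsf A$ contracts $\max F-\min F$ by a fixed factor below 1, and $c_F=\sum_{j\ge0}b_{\mathsf A^jF}$. It remains to prove $b_F\in\mathcal P_{T+d}$.

The conditional covariance is zero if $v\in K$. Otherwise it equals $\mathbb E_\mu[(\bar F(K)-F(D))\mathbf 1_{v\notin D}\mid K]$. Conditioning on $C_v$ therefore gives

$$\pi\,b_F(v)=\mathbb E[\Psi'(C_v);\,v\not\leftrightarrow T+d],$$

where, with $K_C=C_T^C$,

$$\begin{aligned}\Psi'(C)&=\mathbb E\big[\bar F(K_C)-F(C_d^C);\,d\notin K_C\big]\\&=\mathbb E\big[F(C_d^{K_C})-F(C_d^C);\,d\notin K_C\big].\end{aligned}$$

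The second equality holds because $\{K_C=W\}$ depends only on edges touching $W$, while $C_d^W$ depends only on the other edges.

If $d\notin K_C$, then $C_d^C$ avoids $K_C$ and so lies in $C_d^{K_C}$. The last integrand is therefore non-negative. As $C$ grows, $K_C$ and $C_d^C$ shrink, while $C_d^{K_C}$ and the event $\{d\notin K_C\}$ grow. Thus $\Psi'$ is non-negative and non-decreasing. ∎

**Lemma 3.** *Let $X\cap O=\emptyset$ and $h(u)=\Pr[u\leftrightarrow O,\,u\not\leftrightarrow X]$. If $\phi\in\mathcal P_X$ and $\phi\ge h$ on $O$, then $\phi\ge h$ on $V$.*

*Proof.* Use induction on $|O|$. The case $O=\emptyset$ holds because $\phi\ge0$. Otherwise let $d$ minimize $\phi-h$ on $O$, with minimum $s\ge0$. Take $H$ from Lemma 2 with $T=X$. Then $\phi'=\phi-\phi(d)H\in\mathcal P_{X+d}$, and

$$h'(u):=h(u)-h(d)H(u)=\Pr[u\leftrightarrow O\setminus\{d\},\,u\not\leftrightarrow X+d].$$

Since $H\le1$, the function $\phi'-h'=\phi-h-sH$ is non-negative on $O\setminus\{d\}$. By induction it is non-negative everywhere, so $\phi-h\ge sH\ge0$. ∎

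For $x\in[0,1]^O$, write $x(C)=\sum_{a\in C\cap O}x_a$. The next lemma says that a user can be reached by many seeds at once only if the seeds often reach each other.

**Lemma 4.** *Let $x\in[0,1]^O$ and $Q=\sum_{a\ne b}x_ax_b\mathbf 1_{a\leftrightarrow b}$, summed over ordered pairs in $O$. For every node $u$,*

$$\mathbb E\,x(C_u)\le\big(3+\sqrt{3\,\mathbb EQ}\big)\Pr[u\leftrightarrow O].$$

*Proof.* Put $Y=x(C_u)$ and $h=\Pr[u\leftrightarrow O]$. We may assume $h>0$. In a realization with $Y>0$, fix an open spanning tree of $C_u$ rooted at $u$.

Among any three nodes of the tree, with repetitions allowed, choose a pair $a,b$ with the deepest lowest common ancestor. Call the third node $c$. The tree paths $a$–$b$ and $u$–$c$ share no edge, since otherwise $c$ would have a deeper common ancestor with $a$ or $b$.

Give the ordered triple $(a,b,c)$ weight $x_ax_bx_c$. By symmetry, the triples for which these two paths are edge-disjoint have total weight at least $Y^3/3$. Hence, for some $c\in O\cap C_u$, the pairs $(a,b)$ whose paths share no edge with $u$–$c$ have weight at least $Y^2/3$. Pairs with $a=b$ contribute at most $Y$. Thus $Q\ge Y^2/3-Y$ even after the path $u$–$c$ is closed.

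For $t\ge0$, the event $Y^2/3-Y>t$ therefore implies that the increasing events $\{u\leftrightarrow O\}$ and $\{Q>t\}$ occur on disjoint edge sets. The van den Berg–Kesten inequality [21] bounds the probability of such a disjoint occurrence by the product of the two probabilities. Integrating over $t$ gives

$$\mathbb E[Y^2/3-Y]\le h\,\mathbb EQ.$$

We have $Y=0$ unless $u\leftrightarrow O$. By Jensen's inequality, $y=\mathbb EY/h$ satisfies $y^2/3-y\le\mathbb EQ$, and so $y\le3+\sqrt{3\,\mathbb EQ}$. ∎

From now on, let $\beta_k=3+\sqrt{3k}/2$.

**Theorem 5.** *In a symmetric network, for all $X,O\subseteq V$ with $|O|\le k$, there are weights $x\in[0,1]^{O\setminus X}$ such that*

$$\sum_ax_a\,w(a|X)\ge w(O\cup X)-w(X),\qquad\sum_ax_a\,z(a|X)\le\beta_k\,z(O).\tag{3}$$

*Proof.* Since $z$ is monotone, we may assume $O\cap X=\emptyset$. We may also assume that the promoter's edge probabilities are below 1. The general case follows by continuity and the compactness of $[0,1]^O$.

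For $a,b\in O$, put $\tau_{ab}=\Pr[a\leftrightarrow b,\,a\not\leftrightarrow X]$. This matrix is symmetric, with non-negative entries and positive diagonal. Hence

$$\tfrac12\sum_{a,b}\tau_{ab}x_ax_b-\sum_a\tau_{aa}x_a$$

attains its minimum over $x\ge0$. At a minimizer, $\sum_b\tau_{ab}x_b\ge\tau_{aa}$ for all $a$, with equality when $x_a>0$. It follows that $x_a\le1$ and

$$\sum_{a\ne b}\tau_{ab}x_ax_b=\sum_a\tau_{aa}\,x_a(1-x_a)\le k/4.\tag{4}$$

Let $\phi(u)=\mathbb E[x(C_u);\,u\not\leftrightarrow X]$, which belongs to $\mathcal P_X$. For $a\in O$ we have $\phi(a)=\sum_b\tau_{ab}x_b\ge\Pr[a\not\leftrightarrow X]$. Lemma 3 gives

$$\phi(u)\ge\Pr[u\leftrightarrow O,\,u\not\leftrightarrow X]\qquad\text{for all }u.\tag{5}$$

For the upper bound, condition on $C_X=K$ with $u\notin K$, and apply Lemma 4 in $G-K$ to $O\setminus K$. The connection probability there is at most $\Pr[u\leftrightarrow O]$. Let $Q_K$ be the expectation of $Q$ in $G-K$. Averaged over $K=C_X$, it equals the left side of (4). By concavity,

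$$\phi(u)\le\Pr[u\leftrightarrow O]\;\mathbb E\big[3+\sqrt{3Q_{C_X}}\big]\le\beta_k\Pr[u\leftrightarrow O].\tag{6}$$

By (1), the two sums in (3) are $\sum_up(u)\phi(u)$ and $\sum_u\ell(u)\phi(u)$. Apply (5) to the first and (6) to the second. ∎

**Corollary 1.** *The supremum of the gaps of symmetric traps lies between $\sqrt k/2-1/4$ and $\sqrt{3k}/2+3$.*

*Proof.* The lower bound is Theorem 1 with $t=1$. In a trap, (3) with $X=\emptyset$ gives $w(O)\le\sum_ax_aw(a)\le\sum_ax_az(a)\le\beta_kz(O)$. ∎

### B. Distorted Greedy Procedure

Put $\gamma_i=(1-1/k)^{k-i}$, with $\gamma_k=1$. The following algorithm is a marginal rule.

**Algorithm 1** (distorted greedy, after [9])

1. Set $X_0=\emptyset$.
2. For $i=1,\dots,k$, let $X_i$ maximize $\gamma_iw-z$ among $X_{i-1}$ and the sets $X_{i-1}\cup\{v\}$ with $v\in V$.
3. Return $X_k$.

**Theorem 6.** *Given exact values of $w$ and $z$, Algorithm 1 has a $(1-1/e,\beta_k)$-guarantee on every symmetric network.*

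*Proof.* Fix $|O|\le k$. Let $\Phi_i=\gamma_iw(X_i)-z(X_i)$, and let $\Delta_i\ge0$ be the increase of $\gamma_iw-z$ in step $i$. Take the weights of Theorem 5 for $X=X_{i-1}$. They sum to at most $k$, so

$$\begin{aligned}k\Delta_i&\ge\sum_ax_a\big(\gamma_iw(a|X_{i-1})-z(a|X_{i-1})\big)\\&\ge\gamma_i\big(w(O)-w(X_{i-1})\big)-\beta_kz(O).\end{aligned}$$

Since $\gamma_i-\gamma_{i-1}=\gamma_i/k$,

$$\Phi_i-\Phi_{i-1}=\Delta_i+\frac{\gamma_i}{k}w(X_{i-1})\ge\frac{\gamma_iw(O)-\beta_kz(O)}{k}.\tag{7}$$

Sum over $i$, using $\Phi_0=0$, $\Phi_k=f(X_k)$ and $\frac1k\sum_{i=1}^k\gamma_i=1-(1-1/k)^k\ge1-1/e$. ∎

In particular, if an optimal set $O$ has $z(O)\le\rho\,w(O)$ and $\beta_k\rho\le1-1/e$, the approximation ratio is at least $1-1/e-\beta_k\rho$.

### C. Sampling Techniques

Exact values can be replaced by the unbiased estimators $\hat w$ and $\hat z$ of [1]. With $\theta$ reverse reachable samples each, they equal $p(V)$ and $l(V)$, respectively, times an average of $\theta$ independent indicators. Here $p(V)$ and $l(V)$ are the total weights.

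**Theorem 7.** *Let $\varepsilon,\delta\in(0,1)$ and $\theta=\lceil2k^2\varepsilon^{-2}\ln(4(n+1)^k/\delta)\rceil$. On a symmetric network, Algorithm 1 applied to $\hat w$ and $\hat z$ runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, for all $|O|\le k$,*

$$f(X_k)\ge(1-1/e)\,w(O)-\beta_k\,z(O)-\varepsilon\,\big(p(V)+l(V)\big).$$

*Proof.* There are at most $(n+1)^k$ feasible sets. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ they all satisfy $|\hat w-w|\le\varepsilon p(V)/(2k)$ and $|\hat z-z|\le\varepsilon l(V)/(2k)$. Each step then falls short of the best exact choice by at most $\varepsilon(p(V)+l(V))/k$. Subtract this from (7) and sum. The algorithm evaluates the estimators $O(kn)$ times. ∎

The proof of Theorem 4 also covers algorithms with this additive error, because its instances have polynomially bounded total weight.

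## VI. Conclusions

On symmetric networks, the best loss factor for marginal rules with constant $0<\alpha\le1-1/e$ is $\Theta(\sqrt k)$, and the modular-modular procedure cannot improve on this order. On undirected weighted cascade networks, the same methods need a factor linear in $k$.

Two questions remain open. The leading constant in Corollary 1 lies between $1/2$ and $\sqrt3/2$. For unrestricted polynomial-time algorithms on symmetric networks, the exponent of $k$ is at most $1/2$ and, under Conjecture 1, at least $1/4$.

## References

[1] J. Guo, Y. Zhang, and W. Wu, "Overall evaluations on benefits of influence when disturbed by rivals," arXiv:2007.01519.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[3] R. Iyer and J. Bilmes, "Algorithms for approximate minimization of the difference between submodular functions, with applications," *UAI*, 2012.

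[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," *SODA*, 2014.

[5] S. Khanna and B. Lucier, "Influence maximization in undirected networks," *SODA*, 2014.

[6] G. Schoenebeck, B. Tao, and F.-Y. Yu, "Limitations of greed: Influence maximization in undirected networks re-visited," arXiv:2002.11679.

[7] G. de Azevedo and U. Hennebelle, "Adaptivity gaps for influence maximization: Percolation and depletion," arXiv:2611.39973.

[8] X. He and D. Kempe, "Stability of influence maximization," arXiv:1501.04579.

[9] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," *ICML*, 2019.

[10] P. Perrault, J. Healey, Z. Wen, and M. Valko, "On the approximation relationship between optimizing ratio of submodular (RS) and difference of submodular (DS) functions," arXiv:2101.01631.

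[11] G. Kozma and S. Nitzan, "A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality," arXiv:2401.12397.

[12] OpenAI, "Critical bond and site percolation on the cubic lattice," preprint, github.com/openai/math, 2026.

[13] J.-B. Gouéré, "On the proof of the Kozma-Nitzan conjecture," arXiv:2610.30063.

[14] A. Blanc-Renaudie, "Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$," arXiv:2610.10502.

[15] J. Jorritsma, "Exploration-based proof of the Kozma-Nitzan inequality," arXiv:2612.12949.

[16] J. van den Berg, O. Häggström, and J. Kahn, "Some conditional correlation inequalities for percolation and related processes," *Random Structures & Algorithms*, vol. 29, 2006.

[17] T. Hutchcroft, "Power-law bounds for critical long-range percolation below the upper-critical dimension," *Probability Theory and Related Fields*, vol. 181, 2021.

[18] N. Gladkov, "Percolation inequalities and decision trees," arXiv:2408.08457.

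[19] K. B. Athreya and P. E. Ney, *Branching Processes*. Springer, 1972.

[20] E. Chlamtáč, M. Dinitz, and Y. Makarychev, "Minimizing the union: Tight approximations for small set bipartite vertex expansion," arXiv:1611.07866.

[21] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," *Journal of Applied Probability*, vol. 22, 1985.
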